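# A rescaled Newton-CG based augmented Lagrangian method for semidefinite programs with bounded multipliers: smoothed polynomial complexity at the rank of the solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a method that only computes second-order stationary points can solve a semidefinite program (SDP) through the Burer–Monteiro factorization $X=YY^T$, $Y\in\mathbb R^{n\times p}$. For an SDP with $m$ constraints, the smoothed analysis of Cifuentes and Moitra requires $p(p+1)/2\ge(1+\eta)m$ and a linear independence constraint qualification, and its cost is polynomial in the inverse accuracy. We propose a rescaled Newton-CG based augmented Lagrangian method that works whenever $p$ is at least the rank of the solution.

Let the constraints be arbitrary, and let the cost matrix alone receive a Gaussian perturbation of size $\sigma$. With probability at least $1-2\delta$, the following holds. If the perturbed SDP has a KKT pair with $\operatorname{tr}X^*\le R$ and with cost and multiplier matrices of norm at most $D$, where $R$ and $D$ are given, and if $p\ge\operatorname{rank}X^*$, then the method returns $Y$ with $\|YY^T-X^*\|_F\le\epsilon R$. In exact arithmetic it uses $\operatorname{poly}(n,D/\sigma,1/\delta,\log(1/\epsilon))$ Hessian-vector products and logarithmically many Cholesky factorizations of order $m$. No constraint qualification, nondegeneracy or nearly feasible starting point is required. The proof combines a deterministic analysis under a growth condition on matrix square roots with an isolation theorem for the quantum relative entropy.

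## 1 Introduction

Consider the semidefinite program

$$\min_{X\in\mathbb S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad\mathcal A(X)=b,\quad X\succeq0,\tag{1.1}$$

where $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$. Burer and Monteiro [8] proposed to solve it by applying an augmented Lagrangian (AL) method to the nonconvex equality constrained problem

$$\min_{Y\in\mathbb R^{n\times p}}\ \langle C,YY^T\rangle\quad\text{s.t.}\quad\mathcal A(YY^T)=b.\tag{1.2}$$

This is the motivating example of He, Lu and Pong [16]. Given a nearly feasible point, their Newton-CG based AL method finds an approximate second-order stationary point (SOSP) of a general equality constrained problem at a cost polynomial in the inverse tolerances, even without a constraint qualification. We ask whether a method of this kind can deliver the solution of (1.1) itself, to high accuracy, with the smallest possible $p$, and again without a constraint qualification.

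Most general guarantees for (1.2) show that all its SOSPs are optimal. This is true for almost every $C$ when the feasible set is compact and smooth and $p(p+1)/2>m$ [7]. That threshold is essentially the Barvinok–Pataki bound on the rank of extreme points [3, 20], and exceptional costs do exist above it [19]. Quantitative versions in the smoothed model of Spielman and Teng [24] were obtained in [5, 22]. Cifuentes and Moitra [10] then proved a polynomial bound for $p(p+1)/2\ge(1+\eta)m$ with $\eta>0$ fixed, under compactness and the linear independence constraint qualification (LICQ).

This approach cannot reach the rank of the solution. For the max-cut SDP and every $p$ with $p(p+3)/2\le m$, Waldspurger and Waters [27] found a set of costs of positive measure for which the solution has rank one but (1.2) has nonoptimal SOSPs. Explaining the good behavior of factorized methods at ranks below $\sqrt{2m}$ is posed as a major open question in [26, Section 6.4].

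Low ranks have been reached in other ways. Methods that solve the dual problem by eigenvector computations can exploit a low-rank solution [13, 15], but their fast rates or recovery guarantees depend on regularity constants of the instance. The AL methods in [1, 17] change the rank through Frank–Wolfe steps. Factorized AL subproblems are well behaved near a strictly complementary dual solution [14], and growth properties of (1.2) are studied in [12]. For strongly convex objectives, a multiple of the solution rank that depends on the condition number suffices [28].

Our method works in stages. Each stage rescales the problem by $P=YY^T+sI$, where $Y$ is the current factor, and runs the classical AL iteration with a small fixed penalty parameter. The subproblems are solved by the Newton-CG method of [16], and $s$ is halved after each stage. Our contributions are as follows.

- **Deterministic complexity (Theorem 3.1).** Suppose an exact penalty function of the normalized problem controls $\|X^{1/2}-(X^*)^{1/2}\|_F^2$ with a known constant $\kappa$, and $p\ge\operatorname{rank}X^*$. Starting from $Y=0$, the method reaches distance $\epsilon$ from $X^*$ in $\mathcal O(p^3\kappa^{14}\log(2\kappa/\epsilon))$ Newton-CG iterations with high probability. The data enter this bound only through $\kappa$.
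- **An isolation theorem (Theorem 4.1).** After a Gaussian linear perturbation, a continuous function on a compact set grows away from its minimizer, with high probability, at least like a multiple of a prescribed Bregman divergence. For the matrix entropy this gives the above growth condition with $\kappa$ logarithmic in $1/\epsilon$.
- **Smoothed complexity at the solution rank (Theorem 4.2).** If only $C$ is perturbed and the perturbed SDP has a KKT pair within given bounds, the method succeeds with high probability for every $p\ge\operatorname{rank}X^*$. Its cost is polynomial in $n$, $D/\sigma$, $1/\delta$ and $\log(1/\epsilon)$, where $D$ bounds the cost and multiplier matrices. No smaller $p$ can represent $X^*$.

Table 1 compares these results with earlier smoothed guarantees. We are not aware of an earlier bound for a factorized method that holds at the solution rank, is polylogarithmic in the accuracy, and allows arbitrarily degenerate constraints.

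**Table 1.** Guarantees for (1.2) with a randomly perturbed cost.

| Work | Rank | Assumptions | Dependence on accuracy |
|---|---|---|---|
| [22] | $p(p+1)/2\gtrsim m\log(n/\sigma)$ | compact smooth feasible set, exactly feasible points | $\operatorname{poly}(1/\epsilon)$ |
| [10] | $p(p+1)/2\ge(1+\eta)m$ | compactness, LICQ, nearly feasible start or perturbed $\mathcal A$ | $\operatorname{poly}(1/\epsilon)$ |
| Theorem 4.2 | $p\ge\operatorname{rank}X^*$ | a KKT pair within given bounds | $\operatorname{poly}(\log(1/\epsilon))$ |

Our polynomial has high degree, and each stage factors an $m\times m$ matrix. We therefore do not claim a better running time than interior-point methods, which need no perturbation but work with full-rank iterates.

Several ingredients come from earlier work. The change of variables and the initial multiplier of each stage are those of affine scaling [11]. Alternating a simple procedure with a rescaling is the scheme of [21]. Scalings of the form low rank plus identity are used as preconditioners in [29], and Tang and Toh [25] use a weighted penalty in a low-rank AL method. The analysis of one stage adapts Rockafellar's proximal point argument [23]. Theorem 4.1 is a relative of the isolation lemmas in [4, 18] and of generic quadratic growth [6], and its proof borrows the contact set argument of the Alexandrov–Bakelman–Pucci estimate [9].

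Section 2 fixes notation and recalls the subproblem solver. Section 3 presents the method and its deterministic complexity, and Section 4 gives the smoothed analysis. The proofs are in Section 5, and Section 6 lists open questions.

## 2 Notation and preliminaries

The space $\mathbb S^n$ of symmetric matrices carries the trace inner product and the Frobenius norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. A standard Gaussian element of a Euclidean space has independent $N(0,1)$ coordinates in an orthonormal basis. Constants in $\mathcal O(\cdot)$ are absolute, and $\widetilde{\mathcal O}(\cdot)$ also hides logarithmic factors. All computations are in exact real arithmetic.

For $P\succ0$, put $\|H\|_P=\|P^{-1/2}HP^{-1/2}\|_F$. If $P\preceq\alpha P'$, then $\|(P')^{-1/2}P^{1/2}\|^2\le\alpha$, so

$$\|H\|_{P'}\le\alpha\|H\|_P.\tag{2.1}$$

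After deleting redundant equations, we may assume that $A_1,\dots,A_m$ are linearly independent. This does not imply the LICQ for (1.2). Let $\mathcal M=\{X\in\mathbb S^n:\mathcal A(X)=b\}$, and let $\operatorname{dist}(\cdot,\mathcal M)$ be the Frobenius distance to $\mathcal M$. We call $(X^*,y^*)$ a *KKT pair* of (1.1) if $X^*$ is feasible and $S^*=C-\mathcal A^*(y^*)$ satisfies $S^*\succeq0$ and $\langle S^*,X^*\rangle=0$.

We use the Newton-CG method [16, Algorithm 1] only through the following result.

**Theorem 2.1** ([16, Theorems 3.1 and B.1]). *Suppose that $F:\mathbb R^N\to\mathbb R$ has a compact level set $\{u:F(u)\le F(u^0)\}$, that $\|\nabla^2F\|\le U$ on this set, and that $\nabla^2F$ is $L_H$-Lipschitz on a convex open neighborhood of it, with $L_H\ge1$. Let $\Delta\ge\max\{1,F(u^0)-\inf F\}$ and $\epsilon_g,\epsilon_H,\delta'\in(0,1)$. Started at $u^0$, the Newton-CG method decreases $F$ monotonically and stops after*

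$$\mathcal O\big(\Delta L_H^2\max\{\epsilon_g^{-2}\epsilon_H,\epsilon_H^{-3}\}\big)$$

*iterations, each using $\widetilde{\mathcal O}(\min\{N,(U/\epsilon_H)^{1/2}\})$ Hessian-vector products. Its output $u$ satisfies*

$$\|\nabla F(u)\|\le\epsilon_g,\qquad\nabla^2F(u)\succeq-\epsilon_HI,\tag{2.2}$$

*unless its randomized eigenvalue oracle errs. The oracle is called at most once per iteration, and each call errs with probability at most $\delta'$.*

## 3 A rescaled Newton-CG based AL method for problem (1.2)

In this section $\epsilon\in(0,1)$ is the target accuracy and $\kappa\ge1$ is a parameter. We set

$$\rho=\frac1{16\kappa},\qquad\tau=\frac{2^{-20}}{\kappa},\qquad\epsilon_H=\frac{\rho\tau^2}{16p},\qquad\epsilon_g=\epsilon_H^{3/2},\qquad\epsilon_0=\tau^3\epsilon^2.\tag{3.1}$$

These constants are chosen to keep the proofs short, not for practical use.

**Assumption 3.1.** We have $\|C\|_F\le1$, and there is a feasible point $X^*$ of (1.1) with $\operatorname{tr}X^*\le1$ such that

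$$\|Z^{1/2}-(X^*)^{1/2}\|_F^2\le\kappa\,\psi(Z)+\epsilon_0\qquad\forall Z\succeq0,\tag{3.2}$$

where $\psi(Z):=\langle C,Z-X^*\rangle+2\operatorname{dist}(Z,\mathcal M)$.

**Remark 3.1.** The square roots in (3.2) make the condition useful at every scale. A point with $\psi(Z)\ll s/\kappa$ approximates $X^*$ to small *relative* error in the metric of $X^*+sI$, for every $s\gg\epsilon_0$ and regardless of the spectrum of $X^*$. Each stage therefore needs only a fixed accuracy in its own metric.

We now define the rescaled problem. Given $s>0$ and $P\succ0$, let $M\in\mathbb S^m$ be the positive definite matrix with entries $M_{il}=\langle A_i,PA_lP\rangle$, and let $M=LL^T$ be its Cholesky factorization. Put

$$\tilde{\mathcal A}(Z)=L^{-1}\mathcal A(P^{1/2}ZP^{1/2}),\qquad\tilde b=L^{-1}b,\qquad\tilde C=s^{-1}P^{1/2}CP^{1/2}.\tag{3.3}$$

Then $\tilde{\mathcal A}\tilde{\mathcal A}^*=I$. In the variable $V=P^{-1/2}Y$, the constraint function and the AL function are

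$$c(V)=\tilde{\mathcal A}(VV^T)-\tilde b,\qquad\mathcal L(V,y)=\langle\tilde C,VV^T\rangle-y^Tc(V)+\frac\rho2\|c(V)\|^2.$$

**Algorithm 1** (a rescaled Newton-CG based AL method).

*Input:* an integer $p\ge1$, $\kappa\ge1$, and $\epsilon,\delta'\in(0,1)$.

Set $J=\lceil\log_2(2^{10}\kappa/\epsilon^2)\rceil$, $Y_0=0\in\mathbb R^{n\times p}$ and $j=0$.

1. Set $s=2^{1-j}$ and $P=Y_jY_j^T+sI$, and form (3.3). If $j=J$, go to step 5.
2. Set $V_0=P^{-1/2}Y_j$ and $y_0=\tilde{\mathcal A}(\tilde C)$.
3. For $k=0,1,\dots$, compute $V_{k+1}$ by applying the Newton-CG method to $\mathcal L(\cdot,y_k)$ from $V_k$, with parameters $(\epsilon_g,\epsilon_H,\delta')$. Set $y_{k+1}=y_k-\rho\,c(V_{k+1})$. Leave this loop as soon as $\|c(V_{k+1})\|\le\tau$.
4. Set $Y_{j+1}=P^{1/2}V_{k+1}$, increase $j$ by one, and go to step 1.
5. Set $B=\mathcal A^*\big(M^{-1}(\mathcal A(Y_JY_J^T)-b)\big)$ and output $Y=Y_J(I_p-Y_J^TBY_J)^{1/2}$.

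We call steps 1–4 *stage $j$*. Step 5 is a single feasibility correction that preserves the column space. The matrices $P^{\pm1/2}$ are multiples of the identity plus terms of rank at most $p$, so they need not be formed. Apart from the data and $L$, the method works with $n\times p$ matrices, $p\times p$ matrices and vectors.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $p\ge\operatorname{rank}X^*$. Let $\delta\in(0,1)$ and $\delta'=\delta/T$, where $T=c_0p^3\kappa^{14}J$ for a sufficiently large absolute constant $c_0$. With probability at least $1-\delta$ over the eigenvalue oracle, the following statements hold.*

*(i)* **(output)** *Algorithm 1 is well defined, and its output satisfies $\|YY^T-X^*\|_F\le\epsilon$.*

*(ii)* **(iteration complexity)** *It performs $J+1=\mathcal O(\log(2\kappa/\epsilon))$ Cholesky factorizations of order $m$, $\mathcal O(\kappa^4J)$ multiplier updates, and at most $T$ Newton-CG iterations.*

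*(iii)* **(operation complexity)** *It uses $\widetilde{\mathcal O}(T\min\{np,\sqrt p\,\kappa^2\})$ Hessian-vector products.*

The proof is given in Section 5.1.

## 4 Smoothed complexity of Algorithm 1

We next show that a random cost supplies Assumption 3.1. The main tool is not specific to SDP. For a differentiable convex function $h$, write

$$D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle.$$

The results of this section are proved in Section 5.2.

**Theorem 4.1 (isolation).** *Let $\mathcal K\subset\mathbb R^N$ be nonempty and compact, and let $g:\mathcal K\to\mathbb R$ be continuous. Let $h$ be strictly convex and twice continuously differentiable on a convex open neighborhood of $\mathcal K$, with $\|\nabla h\|\le\Lambda$ on $\mathcal K$. Let $\nu,\sigma>0$ and $w\sim N(\bar w,\sigma^2I)$. With probability at least $1-2\nu\Lambda\sqrt N/\sigma$, there is $x^*\in\mathcal K$ such that*

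$$\langle w,z-x^*\rangle+g(z)-g(x^*)\ge\nu D_h(z,x^*)\qquad\forall z\in\mathcal K.\tag{4.1}$$

The probability depends only on the gradient of $h$, whereas the growth in (4.1) comes from its Hessian. The entropy regularized at level $t$ has curvature as large as $1/t$ but slope only $\log(1/t)$. This is the source of the polylogarithmic dependence on $\epsilon$ in our main result.

**Theorem 4.2.** *Fix $\mathcal A$, $b$ and $\bar C$, and let $C=\bar C+\sigma G$ with $G$ standard Gaussian in $\mathbb S^n$. Let $R>0$, $D\ge\sigma>0$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, and put*

$$\chi=\frac{n^{3/2}D}{\sigma\delta},\qquad\kappa=2^{11}\chi\log\frac\chi\epsilon.\tag{4.2}$$

*Run Algorithm 1 on the data $(\mathcal A,b/R,C/D)$, with $\delta'$ as in Theorem 3.1, and let $Y$ be its output multiplied by $\sqrt R$. With probability at least $1-2\delta$, the following implication holds. If (1.1) has a KKT pair $(X^*,y^*)$ with*

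$$\operatorname{tr}X^*\le R,\qquad\|C\|_F\le D,\qquad\|\mathcal A^*(y^*)\|_F\le D,\tag{4.3}$$

*then $X^*$ is the unique solution of (1.1). If in addition $p\ge\operatorname{rank}X^*$, then*

$$\|YY^T-X^*\|_F\le\epsilon R,$$

*and the bounds in Theorem 3.1(ii) and (iii) hold with $\kappa$ given by (4.2).*

The trace bound $R$ affects the cost of reaching a given absolute accuracy only through $\log R$. A bound $D$ is available in advance under Slater's condition.

**Corollary 4.1.** *Suppose that all feasible points of (1.1) have trace at most $R$, and that some feasible point satisfies $\hat X\succeq\vartheta I$ with $\vartheta>0$. In Theorem 4.2, take*

$$D=(1+2R/\vartheta)\big(\|\bar C\|_F+\sigma n/\sqrt\delta\big).$$

*With probability at least $1-3\delta$, problem (1.1) has a unique solution $X^*$, and the accuracy and complexity bounds of Theorem 4.2 hold provided that $p\ge\operatorname{rank}X^*$.*

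**Remark 4.1.**

(i) The rank in these results is that of the solution of the *perturbed* problem. A unique solution is an extreme point, so its rank $r$ satisfies $r(r+1)/2\le m$ [20]. Hence every $p$ with $(p+1)(p+2)/2>m$ is admissible. For the max-cut SDP, Corollary 4.1 applies with $R=n$ and $\vartheta=1$, and $p=1$ is admissible whenever the solution has rank one.

(ii) The perturbed problem can be arbitrarily ill conditioned. Take the constraints $X_{11}=t\in[0,1]$, together with $X_{1i}=0$ and $X_{ii}=1$ for $i>1$. Bordering an optimal max-cut slack matrix by zeros gives a KKT pair with $\|\mathcal A^*(y^*)\|_F\le(2n+1)\|C\|_F$, so our bound is uniform in $t$. Yet $t$ is an eigenvalue of $X^*$, and the first constraint of (1.2) has a gradient of norm $2\sqrt t$ at every feasible point. At $t=0$, both the LICQ and Slater's condition fail for every cost.

(iii) Without a perturbation or a growth condition, the existence of a solution of rank $p$ does not make (1.2) tractable. For $C=0$, $p=1$ and the constraints $X_{ii}=1$, $a^TXa=0$, zero is a multiplier, but (1.2) is the NP-hard partition problem.

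## 5 Proof of the main results

### 5.1 Proof of the main result in Section 3

Throughout this subsection, Assumption 3.1 holds and $p\ge r:=\operatorname{rank}X^*$. Let $\Pi$ be the orthogonal projector onto $\ker X^*$. Every value of $s$ used by Algorithm 1 exceeds $\epsilon^2/(2^{10}\kappa)$, so (3.1) gives

$$\epsilon_0\le2^{-10}\tau^2s.\tag{5.1}$$

We first extract an approximate dual certificate from (3.2).

**Lemma 5.1.** *There is $S^\circ\in C+\operatorname{range}\mathcal A^*$ such that $S^\circ\succeq\Pi/\kappa$, $\langle S^\circ,X^*\rangle\le\epsilon_0/\kappa$ and $\|S^\circ\|_F\le3$.*

*Proof.* For $Z\succeq0$, (3.2) gives

$$\langle\Pi,Z\rangle=\|\Pi(Z^{1/2}-(X^*)^{1/2})\|_F^2\le\kappa\psi(Z)+\epsilon_0.$$

Moreover, $\psi(Z)=\max_{S\in\mathcal S}\langle S,Z-X^*\rangle$, where $\mathcal S=C+\{B\in\operatorname{range}\mathcal A^*:\|B\|_F\le2\}$. The set $\mathcal S$ is convex and compact. By the minimax theorem, a single $S^\circ\in\mathcal S$ satisfies

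$$\langle S^\circ-\Pi/\kappa,Z\rangle\ge\langle S^\circ,X^*\rangle-\epsilon_0/\kappa\qquad\forall Z\succeq0.$$

Scaling $Z$ gives the first claim, and $Z=0$ gives the second. The third follows from $\|C\|_F\le1$. ∎

Let $X_j=Y_jY_j^T$. We will prove by induction on $j$ that

$$\|X_j-X^*\|_P\le\tfrac12,\qquad\text{where }P=X_j+sI,\quad s=2^{1-j}.\tag{5.2}$$

In Lemmas 5.2–5.5 we fix $j\le J$ and assume (5.2).

For $X\succeq0$, write $\tilde X=P^{-1/2}XP^{-1/2}$. Let $\tilde\Pi$ be the orthogonal projector onto $\ker\tilde X^*$. Put $\tilde S=s^{-1}P^{1/2}S^\circ P^{1/2}$, and define $y^\circ$ by $\tilde S=\tilde C-\tilde{\mathcal A}^*(y^\circ)$. We measure optimality and feasibility by

$$q(X)=\langle\tilde S,\tilde X\rangle=\langle S^\circ,X\rangle/s\ge0,\qquad\zeta(X)=\|\tilde{\mathcal A}(\tilde X)-\tilde b\|.$$

The next lemma shows that the rescaled problem has the same constants at every stage.

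**Lemma 5.2.** *The following statements hold.*

*(i) $\tilde X^*\preceq\frac32I$ and $P\preceq2(X^*+sI)$.*

*(ii) $\tilde S\succeq\tilde\Pi/\kappa$, $\|\tilde S\|_F\le8$ and $\|y_0-y^\circ\|\le8$.*

*(iii) $q(X^*)\le\rho\tau^2/64$, $q(X_j)\le5$ and $\zeta(X_j)\le1/2$.*

*Proof.* (i) By (5.2), $-P/2\preceq X_j-X^*\preceq P/2$. Hence $X^*\preceq X_j+P/2\preceq3P/2$, and $P=X_j+sI\preceq X^*+sI+P/2$.

(ii) The range of $P^{1/2}\Pi P^{1/2}$ is $P^{1/2}\ker X^*=\ker\tilde X^*$. Its nonzero eigenvalues are those of $\Pi P\Pi$, which are at least $s$. So $P^{1/2}\Pi P^{1/2}\succeq s\tilde\Pi$, and Lemma 5.1 gives $\tilde S\succeq\tilde\Pi/\kappa$. By (i), Lemma 5.1 and (5.1),

$$s\|\tilde S\|_F=\|(S^\circ)^{1/2}P(S^\circ)^{1/2}\|_F\le2\langle S^\circ,X^*\rangle+2s\|S^\circ\|_F\le8s.$$

Finally, $\tilde{\mathcal A}\tilde{\mathcal A}^*=I$ gives $y_0-y^\circ=\tilde{\mathcal A}(\tilde S)$, whose norm is at most 8.

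(iii) Lemma 5.1 and (5.1) give $q(X^*)\le2^{-10}\tau^2/\kappa=\rho\tau^2/64$. The other two bounds follow from $\|\tilde X_j-\tilde X^*\|_F\le1/2$, $\|\tilde S\|_F\le8$ and $\tilde{\mathcal A}(\tilde X^*)=\tilde b$. ∎

We now transfer (3.2) to the rescaled problem. Define

$$N(X)=P\,\mathcal A^*\big(M^{-1}(\mathcal A(X)-b)\big)P.$$

Then $X-N(X)\in\mathcal M$. Also $P^{-1/2}N(X)P^{-1/2}=\tilde{\mathcal A}^*(\tilde{\mathcal A}(\tilde X)-\tilde b)$, so $\|N(X)\|_P=\zeta(X)$.

**Lemma 5.3.** *Let $X\succeq0$, $q=q(X)$ and $\zeta=\zeta(X)$.*

*(i) If $\zeta\le1/2$, then there are $H,E\in\mathbb S^n$ such that*

$$X-N(X)-X^*=2\big((X^*)^{1/2}H+H(X^*)^{1/2}+H^2-E\big),$$

$$\|E\|_F\le s\zeta,\qquad\|H\|_F^2\le\kappa s\,(q/2+7\zeta)+\epsilon_0.$$

*(ii) If $q\le32\tau$ and $\zeta\le32\tau$, then $\|X-X^*\|_P\le1/10$.*

*Proof.* (i) Let $W=(X-N(X)+X^*)/2\in\mathcal M$. Write $W=Z-E$, where $Z$ and $E$ are its positive and negative parts.

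We first bound $E$. Put $P_*=X^*+sI$ and $K=-P_*^{-1/2}N(X)P_*^{-1/2}$. By (2.1) and Lemma 5.2(i), $\|K\|_F\le2\zeta\le1$, so $I+K\succeq0$. We have

$$2W+sI=X+P_*^{1/2}(I+K)P_*^{1/2}.$$

The last term has the same eigenvalues as $(I+K)^{1/2}P_*(I+K)^{1/2}\succeq s(I+K)$. Since $X\succeq0$, the ordered eigenvalues satisfy $\lambda_i(2W)\ge s\lambda_i(K)$ for all $i$. Therefore $\|E\|_F\le s\|K\|_F/2\le s\zeta$.

Next, $W-X^*\in\ker\mathcal A$ and $\langle S^\circ,X^*\rangle\ge0$, so

$$\langle C,W-X^*\rangle=\tfrac12\langle S^\circ,X-N(X)-X^*\rangle\le\tfrac s2(q+8\zeta).$$

Since $\|C\|_F\le1$ and $\operatorname{dist}(Z,\mathcal M)\le\|E\|_F$, it follows that

$$\psi(Z)\le\tfrac s2(q+8\zeta)+3\|E\|_F\le s(q/2+7\zeta).$$

Take $H=Z^{1/2}-(X^*)^{1/2}$. Its bound is (3.2), and the stated identity is $X-N(X)-X^*=2(Z-X^*-E)$.

(ii) Here $32\kappa\tau=2^{-15}$, so (i) and (5.1) give $\|H\|_F\le2^{-6}\sqrt s$. We have $\|P^{-1/2}\|\le s^{-1/2}$, and $\|P^{-1/2}(X^*)^{1/2}\|\le\sqrt{3/2}$ by Lemma 5.2(i). Hence

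$$\|X-X^*\|_P\le\zeta+2\big(\sqrt6\cdot2^{-6}+2^{-12}+\zeta\big)\le1/10.\qquad∎$$

We turn to the AL subproblems. For $F=\mathcal L(\cdot,y)$ and $S=\tilde C-\tilde{\mathcal A}^*(y-\rho c(V))$, differentiation gives

$$\nabla F(V)=2SV,\qquad\nabla^2F(V)[H,H]=2\langle S,HH^T\rangle+\rho\|\tilde{\mathcal A}(VH^T+HV^T)\|^2.\tag{5.3}$$

At an SOSP of $F$, the matrix $S$ need not be positive semidefinite. We only need to bound its inner product with $\tilde X^*$, and this is the only place where $p\ge r$ is used. The first step, (5.4), is a standard estimate; compare [10, Lemma 3.9] and [22, Lemma 3.2].

**Lemma 5.4.** *Suppose that $V$ satisfies (2.2) for $F=\mathcal L(\cdot,y)$, and let $X=P^{1/2}VV^TP^{1/2}$. Then*

$$\langle S,\tilde X^*\rangle\ge-\tfrac12q(X)-\tfrac32p\,\epsilon_H.$$

*Proof.* Let $\omega=\lambda_{\min}(V^TV)$, with unit eigenvector $\xi$. Taking $H=u\xi^T$ in (5.3), for a unit vector $u$, gives $2u^TSu+4\rho\omega\ge-\epsilon_H$. Thus

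$$S\succeq-(2\rho\omega+\epsilon_H/2)I.\tag{5.4}$$

By Lemma 5.2(i), $\operatorname{tr}\tilde X^*\le3r/2\le3p/2$. If $\omega\le\epsilon_H/(4\rho)$, then $S\succeq-\epsilon_HI$ and the claim follows.

Suppose that $\omega>\epsilon_H/(4\rho)$. Let $Q$ be the orthogonal projector onto the range of $V$, which has rank $p$. Then

$$\|SQ\|\le\frac{\|SV\|}{\sqrt\omega}\le\epsilon_g\sqrt{\rho/\epsilon_H}=\epsilon_H\sqrt\rho\le\epsilon_H/4.$$

Since $S=(I-Q)S(I-Q)+SQ+QS(I-Q)$, relation (5.4) yields

$$S\succeq-2\rho\omega(I-Q)-\epsilon_HI.$$

Now use $\tilde X^*\preceq\frac32(I-\tilde\Pi)$, $r\le p$, $\omega Q\preceq VV^T$ and Lemma 5.2(ii):

$$\omega\langle I-Q,\tilde X^*\rangle\le\tfrac32\omega\big(r-p+\langle Q,\tilde\Pi\rangle\big)\le\tfrac32\langle VV^T,\tilde\Pi\rangle\le\tfrac32\kappa\,q(X).$$

Hence $\langle S,\tilde X^*\rangle\ge-3\rho\kappa\,q(X)-\frac32p\epsilon_H$, and $3\rho\kappa=3/16$. ∎

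**Lemma 5.5.** *Let $j<J$, and suppose that the eigenvalue oracle does not err during stage $j$. Then the stage solves $\mathcal O(\kappa^4)$ subproblems. Each takes $\mathcal O(p^3\kappa^{10})$ Newton-CG iterations, and each iteration uses $\widetilde{\mathcal O}(\min\{np,\sqrt p\,\kappa^2\})$ Hessian-vector products. Moreover, (5.2) holds for $j+1$.*

*Proof.* For $X=P^{1/2}VV^TP^{1/2}$, write $q(V)$ for $q(X)$, and note that $\zeta(X)=\|c(V)\|$. Define

$$\Theta_k(V)=2\rho\,q(V)+\|y_k-y^\circ-\rho c(V)\|^2\ge0.$$

Substituting $\tilde C=\tilde S+\tilde{\mathcal A}^*(y^\circ)$ shows that $\Theta_k-2\rho\mathcal L(\cdot,y_k)$ does not depend on $V$. We claim that whenever subproblem $k$ is started,

$$\|y_k-y^\circ\|\le8,\qquad\Theta_k(V_k)\le256.\tag{5.5}$$

For $k=0$ this follows from Lemma 5.2(ii) and (iii). Assume that (5.5) holds for some $k$.

*Step 1: the level set.* Let $\mathcal L(V,y_k)\le\mathcal L(V_k,y_k)$. Then $\Theta_k(V)\le256$, so

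$$q(V)\le128/\rho,\qquad\|y_k-y^\circ-\rho c(V)\|\le16,\qquad\|c(V)\|\le24/\rho.$$

Put $\theta=\rho\tau/8$. The point $X^*+\theta(X-X^*)\succeq0$ has $q\le q(X^*)+16\tau\le32\tau$ and $\zeta\le3\tau$. Lemma 5.3(ii) gives $\|VV^T-\tilde X^*\|_F\le0.8/(\rho\tau)$. Together with Lemma 5.2(i), this implies

$$\|V\|^2\le1/(\rho\tau).\tag{5.6}$$

In particular, the level set is compact.

*Step 2: the cost of the subproblem.* On the level set, $\|S\|\le\|\tilde S\|_F+16\le24$. By (5.3) and (5.6), the Hessian has norm at most $U=48+4/\tau=\mathcal O(\kappa)$ there. The third derivative of $\mathcal L(\cdot,y_k)$ in a direction $H$ is

$$6\rho\,\big\langle\tilde{\mathcal A}(VH^T+HV^T),\tilde{\mathcal A}(HH^T)\big\rangle,$$

whose absolute value is at most $12\rho\|V\|\|H\|_F^3$. So on the convex open set $\{V:\|V\|<2/\sqrt{\rho\tau}\}$, the Hessian is Lipschitz with constant $L_H=24\sqrt{\rho/\tau}=24\cdot2^8$.

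Theorem 2.1 now applies with $\Delta=128/\rho$. Since $\epsilon_H^{-1}=\mathcal O(p\kappa^3)$ and $\epsilon_g^{-2}\epsilon_H=\epsilon_H^{-2}$, it gives the stated cost.

*Step 3: progress of the multiplier.* Let $V=V_{k+1}$, $c=c(V)$, $q=q(V)$ and $S=\tilde C-\tilde{\mathcal A}^*(y_{k+1})$. The point $V$ lies in the level set. By (2.2), (5.3) and (5.6),

$$\langle S,VV^T\rangle\le\frac{\epsilon_g}2\sqrt{\frac p{\rho\tau}}\le\frac{\epsilon_H}2.$$

Combining this with Lemmas 5.2(iii) and 5.4, and using $2p\epsilon_H=\rho\tau^2/8$, we get

$$\begin{aligned}(y_{k+1}-y^\circ)^Tc&=\langle\tilde S-S,VV^T-\tilde X^*\rangle\\&=q+\langle S,\tilde X^*\rangle-\langle S,VV^T\rangle-q(X^*)\ \ge\ \frac q2-\frac{\rho\tau^2}4.\end{aligned}\tag{5.7}$$

Suppose that $\|c\|>\tau$. Expanding $y_k-y^\circ=(y_{k+1}-y^\circ)+\rho c$ and using (5.7) gives

$$\|y_k-y^\circ\|^2\ge\|y_{k+1}-y^\circ\|^2+\rho q+\tfrac12\rho^2\|c\|^2.\tag{5.8}$$

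Thus $\|y_{k+1}-y^\circ\|\le8$, and

$$\Theta_{k+1}(V_{k+1})\le2\rho q+3\|y_{k+1}-y^\circ\|^2+\tfrac32\rho^2\|c\|^2\le3\|y_k-y^\circ\|^2\le256.$$

This proves (5.5) for $k+1$. Summing (5.8) shows that the stage solves at most $1+128/(\rho\tau)^2=\mathcal O(\kappa^4)$ subproblems.

*Step 4: the end of the stage.* After the last subproblem, $\|c\|\le\tau$. Since $(y_{k+1}-y^\circ)^Tc\le(y_k-y^\circ)^Tc\le8\tau$, relation (5.7) gives $q\le18\tau$. Lemma 5.3(ii) then yields $\|X_{j+1}-X^*\|_P\le1/10$.

By Lemma 5.2(i),

$$P\preceq2(X^*+sI)\preceq2X_{j+1}+P/5+2sI.$$

Hence $P\preceq5P'$ for $P'=X_{j+1}+(s/2)I$. By (2.1), $\|X_{j+1}-X^*\|_{P'}\le1/2$, which is (5.2) for $j+1$. ∎

**Proof of Theorem 3.1.** For $j=0$ we have $P=2I$ and $\|X^*\|_F\le1$, so (5.2) holds. By Lemma 5.5 and induction, (5.2) persists as long as the oracle does not err, and at most $T$ Newton-CG iterations occur up to termination or the first error. The probability of an error is therefore at most $T\delta'=\delta$. If there is no error, statements (ii) and (iii) follow from Lemma 5.5.

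It remains to analyze step 5. Let $j=J$ and $X=X_J$, so that $s\le\epsilon^2/(512\kappa)$ and $N(X)=PBP$. By Lemma 5.2(iii), $\|P^{1/2}BP^{1/2}\|_F\le1/2$. Since $\|P^{-1/2}Y_J\|\le1$, we get $\|Y_J^TBY_J\|\le1/2$. Thus the output is well defined, and $YY^T=X-XBX$.

Apply Lemma 5.3(i) with $q\le5$ and $\zeta\le1/2$. It gives $\|H\|_F^2\le7\kappa s\le1$ and $\|E\|_F\le s/2$. As $\|X^*\|\le1$,

$$\|X-PBP-X^*\|_F\le6\sqrt{7\kappa s}+s\le17\sqrt{\kappa s}.$$

Next, $PBP-XBX=s(PB+BX)$. Lemma 5.2(i) gives $\|P\|\le4$, and $\|P^{-1}X\|\le1$, so

$$\|BX\|_F\le\|BP\|_F=\|PB\|_F\le\tfrac12\|P^{1/2}\|\,\|P^{-1/2}\|\le s^{-1/2}.$$

Therefore $\|YY^T-X^*\|_F\le17\sqrt{\kappa s}+2\sqrt s\le19\sqrt{\kappa s}\le\epsilon$. ∎

### 5.2 Proof of the main results in Section 4

We use two classical facts; see [2, Section 5.5].

- *Alexandrov's theorem.* A finite concave function $v$ on $\mathbb R^N$ is differentiable on a Borel set $\mathcal E$ of full measure, on which $\nabla v$ is approximately differentiable with a symmetric negative semidefinite derivative $\nabla^2v$.
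- *The area formula.* If $\Phi$ is injective on a Borel set $\mathcal E$ and approximately differentiable at each of its points, then $\int_{\Phi(\mathcal E)}\gamma=\int_{\mathcal E}(\gamma\circ\Phi)\,|\det\nabla\Phi|$ for every Borel function $\gamma\ge0$.

**Proof of Theorem 4.1.** Let $\mathcal G$ be the set of $w$ for which (4.1) holds with some $x^*\in\mathcal K$. It is closed because $\mathcal K$ is compact. We construct a map into $\mathcal G$ that moves points only slightly and does not decrease volume.

The function

$$v(u)=\min_{z\in\mathcal K}\{\langle u,z\rangle+g(z)-\nu h(z)\}$$

is finite and concave. Let $\mathcal E$ be given by Alexandrov's theorem. Every minimizer in the definition of $v(u)$ is a supergradient of $v$ at $u$. So for $u\in\mathcal E$ the minimizer is unique and equals $x(u):=\nabla v(u)$. Define

$$\Phi(u)=u-\nu\nabla h(x(u)),\qquad u\in\mathcal E.$$

The minimality of $x=x(u)$ says that

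$$\langle u,z-x\rangle+g(z)-g(x)\ge\nu\big(h(z)-h(x)\big)\qquad\forall z\in\mathcal K.$$

Subtracting $\nu\langle\nabla h(x),z-x\rangle$ from both sides gives (4.1) with $w=\Phi(u)$ and $x^*=x$. Thus $\Phi(\mathcal E)\subseteq\mathcal G$.

Since $h$ is strictly convex, (4.1) shows that $x(u)$ is the unique minimizer of $\langle w,\cdot\rangle+g$ on $\mathcal K$. Hence $w$ determines $x(u)$, and then also $u=w+\nu\nabla h(x(u))$. So $\Phi$ is injective. Its approximate derivative is

$$\nabla\Phi(u)=I+\nu\nabla^2h(x(u))\big(-\nabla^2v(u)\big).$$

A product of two positive semidefinite matrices has nonnegative real eigenvalues, so $\det\nabla\Phi\ge1$.

Let $\gamma$ be the density of $N(\bar w,\sigma^2I)$, and put $a=\nu\Lambda/\sigma$. We may assume $a\le1$, since otherwise there is nothing to prove. As $\|\Phi(u)-u\|\le a\sigma$,

$$\gamma(\Phi(u))\ge\gamma(u)\exp\Big(-\frac{a\|u-\bar w\|}\sigma-\frac{a^2}2\Big)\ge\gamma(u)\Big(1-\frac{a\|u-\bar w\|}\sigma-\frac{a^2}2\Big).$$

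The area formula now gives

$$\Pr(w\in\mathcal G)\ge\int_{\mathcal E}\gamma(\Phi(u))\,du\ge1-a\sqrt N-\frac{a^2}2\ge1-2a\sqrt N.\qquad∎$$

**Proof of Theorem 4.2.** After rescaling, we may assume $R=D=1$. This replaces $\sigma$ by $\sigma/D$ and leaves $\chi$ unchanged. We apply Theorem 4.1 in $\mathbb S^n$, whose dimension is at most $n^2$, with

$$\mathcal K=\{Z\succeq0:\operatorname{tr}Z\le9\},\qquad g=2\operatorname{dist}(\cdot,\mathcal M),\qquad\nu=8/\kappa,$$

$$h(Z)=\operatorname{tr}\big[(Z+tI)\log(Z+tI)-(Z+tI)\big],\qquad t=\frac{\epsilon_0}{2n}.$$

None of these depends on $C$. The function $h$ is smooth and strictly convex on $\{Z\succ-tI\}$, with $\nabla h(Z)=\log(Z+tI)$. Since $t\le1/10$, we may take $\Lambda=\sqrt n\log(1/t)$.

*Step 1: the probability.* We have $\chi\ge\max\{2,n\}$ and $\kappa\le2^{11}\chi^2/\epsilon$. Hence

$$1/t=2^{61}n\kappa^3\epsilon^{-2}\le2^{94}\chi^7\epsilon^{-5}\le(\chi/\epsilon)^{101}.$$

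So (4.1) fails with probability at most

$$\frac{16n^{3/2}\log(1/t)}{\kappa\sigma}\le\frac{1616\,\delta\chi\log(\chi/\epsilon)}{\kappa}\le\delta.$$

From now on, suppose that (4.1) holds with $w=C$, and that there is a KKT pair satisfying (4.3).

*Step 2: the isolated point is $X^*$.* For $Z\succeq0$, the KKT conditions and $\|\mathcal A^*(y^*)\|_F\le1$ give

$$\psi(Z)=\langle S^*,Z\rangle+\langle\mathcal A^*(y^*),Z-X^*\rangle+2\operatorname{dist}(Z,\mathcal M)\ge0=\psi(X^*).$$

Thus $X^*$ minimizes $\langle C,\cdot\rangle+g$ on $\mathcal K$. By (4.1) this minimizer is unique, and

$$\psi(Z)\ge\nu D_h(Z,X^*)\qquad\forall Z\in\mathcal K.\tag{5.9}$$

If (1.1) had another solution, the segment joining it to $X^*$ would contain other points of $\mathcal K$ with $\psi=0$. So $X^*$ is the unique solution.

*Step 3: growth on $\mathcal K$.* Let $(\alpha_i,u_i)$ and $(\beta_l,v_l)$ be orthonormal eigenpairs of $Z+tI$ and $X^*+tI$, respectively. The inequality $\log x\le x-1$ at $x=\sqrt{\beta/\alpha}$ gives $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$. This yields the known comparison of relative entropy and Hellinger distance:

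$$\begin{aligned}D_h(Z,X^*)&=\sum_{i,l}(u_i^Tv_l)^2\Big(\alpha_i\log\frac{\alpha_i}{\beta_l}-\alpha_i+\beta_l\Big)\\&\ge\sum_{i,l}(u_i^Tv_l)^2\big(\sqrt{\alpha_i}-\sqrt{\beta_l}\big)^2=\|(Z+tI)^{1/2}-(X^*+tI)^{1/2}\|_F^2.\end{aligned}$$

For every $X\succeq0$ we have $0\preceq(X+tI)^{1/2}-X^{1/2}\preceq\sqrt t\,I$. The difference of two such matrices has Frobenius norm at most $\sqrt{nt}$. Together with (5.9), this gives

$$\|Z^{1/2}-(X^*)^{1/2}\|_F^2\le2D_h(Z,X^*)+2nt\le\frac\kappa4\psi(Z)+\epsilon_0\qquad\forall Z\in\mathcal K.\tag{5.10}$$

*Step 4: growth outside $\mathcal K$.* Let $Z\succeq0$ with $\operatorname{tr}Z>9$. Choose $\theta\in(0,1)$ so that $Z'=X^*+\theta(Z-X^*)$ has trace 9. Then $\theta\le9/\operatorname{tr}Z$.

Since $\|(Z')^{1/2}-(X^*)^{1/2}\|_F\ge3-1$ and $\epsilon_0\le1$, relation (5.10) gives $\kappa\psi(Z')\ge12$. By the convexity of $\psi$,

$$\kappa\psi(Z)\ge\frac{12}\theta\ge\frac43\operatorname{tr}Z\ge\operatorname{tr}Z+\operatorname{tr}X^*\ge\|Z^{1/2}-(X^*)^{1/2}\|_F^2.$$

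Hence Assumption 3.1 holds. If $p\ge\operatorname{rank}X^*$, Theorem 3.1 applies conditionally on $C$ and adds at most $\delta$ to the failure probability. ∎

**Proof of Corollary 4.1.** Compactness and Slater's condition give a KKT pair for every $C$. Its slack matrix satisfies

$$\vartheta\operatorname{tr}S^*\le\langle S^*,\hat X\rangle=\langle C,\hat X-X^*\rangle\le2R\|C\|_F.$$

Hence $\|\mathcal A^*(y^*)\|_F\le\|C\|_F+\operatorname{tr}S^*\le(1+2R/\vartheta)\|C\|_F$. Since $\mathbb E\|G\|_F^2\le n^2$, Markov's inequality gives $\|G\|_F\le n/\sqrt\delta$ with probability at least $1-\delta$. On this event (4.3) holds, and Theorem 4.2 applies. ∎

## 6 Future work

Three questions remain open. First, the bound in Theorem 4.2 is logarithmic in the primal size $R$ but polynomial in the dual size $D$. We do not know whether a low-rank scaling can make it logarithmic in both. Second, Algorithm 1 needs $\kappa$ as an input, and its worst-case parameters are very conservative. An adaptive choice of $\rho$, $\tau$ and $p$ would be needed for a numerical study, which we have not attempted. Third, the method stores a Cholesky factor of order $m$. It would be useful to know how accurately the systems with $M$ must be solved for the guarantees to survive in a matrix-free implementation.
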